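# Existence of Dual Solutions of Set-valued Strong Vector Equilibrium Problems on Nonconvex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $D$ be a nonempty subset of a compact convex set $K$ in a Hausdorff locally convex space. We study set-valued bifunctions on $D\times K$ that vanish on the diagonal, are $C$-strongly pseudomonotone on $D$, and are $C$-convex and $C$-lower semicontinuous in the second argument. We prove that all of them have a dual (Minty) solution relative to $D$ if and only if $D$ is dense in every nondegenerate triangle with vertices in $D$. This condition is strictly weaker than self-segment-density, and it is also exact for pseudomonotone operators. For closed bounded convex $K$ in a Hilbert space, we determine the worst-case error of the best approximate dual solution within a factor of $12$. It is the supremum of the radii of the discs that lie in such a triangle and miss $D$. On uniform grids of the unit cube, this error tends to zero in dimension two and stays above $1/8$ in every higher dimension.

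**MSC:** 90C33; 47H05; 52A20

**Keywords:** equilibrium problem; Minty solution; pseudomonotone mapping; KKM-mapping; self-segment-dense set

## 1. Introduction

Let $K$ be a compact convex set, $C$ an ordering cone and $F$ a set-valued bifunction. The strong vector equilibrium problem asks for $x_0\in K$ with $F(x_0,y)\not\subseteq -C\setminus\{0\}$ for all $y\in K$. For pseudomonotone $F$, it is usually approached through the dual problem
$$F(y,x_0)\subseteq -C,\quad\forall y\in K.$$

Several authors have imposed their hypotheses only on a subset $D$ of $K$. Luc [14] used segment-dense sets. László and Viorel [12, 13] introduced self-segment-dense sets, and László [11] applied them to vector problems. Further sufficient conditions appear in [7, 8]. Ram and Lal [15] combined self-segment-density with $C$-strong pseudomonotonicity, and their argument begins by solving the dual problem for the test points $y\in D$. This raises a question: *for exactly which sets $D$ does pseudomonotonicity guarantee such a dual solution?*

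For monotone operators every $D$ will do, by the theorem of Debrunner and Flor [5]. For pseudomonotone operators, convexity of $D$ suffices through proper quasimonotonicity [4]. John [9] characterized the operators whose Minty problems are solvable on all compact convex subsets. Characterizations of domains are known for two related questions. Ashlagi et al. [1] found the domains on which finite-valued monotone maps are cyclically monotone. Cherchye et al. [3] found the price sets on which the weak axiom of revealed preference implies the strong one. Three-point configurations play a role in both works. We know of no such characterization for the dual problem, and of no estimate of how badly it can fail.

We obtain both. Pseudomonotonicity takes care of segments by itself, and the exact condition is density in *triangles* (Theorem 3.5). In Hilbert spaces this has a two-sided quantitative form, with constants independent of the dimension (Theorem 4.2). In particular, a finite set that does not lie in a plane always permits an error comparable to the largest inradius of its triangles (Theorem 4.3).

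Section 2 contains definitions and examples. Section 3 proves the characterization and relates it to the primal problem. Section 4 treats approximate solutions.

## 2. Preliminaries

All spaces are real. Unless stated otherwise, $X$ is a Hausdorff locally convex space, $K\subseteq X$ is convex, and $D\subseteq K$ is nonempty. We fix a Hausdorff topological vector space $Y$ and a closed convex pointed cone $C\ne\{0\}$ in $Y$. Put $C_0=C\setminus\{0\}$. This set is convex and satisfies $C_0+C=C_0$. The family of nonempty subsets of $Y$ is denoted by $2^Y$.

For $F:K\times K\to2^Y$, the primal and dual problems are to find $x_0\in K$ such that, respectively,
$$F(x_0,y)\not\subseteq -C_0,\quad\forall y\in K,\tag{2.1}$$
$$F(y,x_0)\subseteq -C,\quad\forall y\in K.\tag{2.2}$$
The dual problem *relative to $D$* needs $F$ only on $D\times K$. It is to find $x_0\in K$ such that
$$F(y,x_0)\subseteq -C,\quad\forall y\in D.\tag{2.3}$$

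**Definition 2.1.** A mapping $G:K\to2^Y$ is:

(i) *$C$-convex*, if $G(tx+(1-t)y)\subseteq tG(x)+(1-t)G(y)-C$ for $x,y\in K$ and $t\in[0,1]$;

(ii) *$C$-lower semicontinuous* ($C$-l.s.c.) at $x$, if for each open $V$ meeting $G(x)$, the set $G(x')$ meets $V+C$ for all $x'$ near $x$;

(iii) *$(-C)$-upper semicontinuous* at $x$, if for each open $V\supseteq G(x)$, we have $G(x')\subseteq V-C$ for all $x'$ near $x$.

The set $Y\setminus(-C)$ is open and stable under addition of $C$. Hence
$$G\text{ is $C$-l.s.c. at }x\ \text{ and }\ x\in cl\{x':G(x')\subseteq -C\}\ \Longrightarrow\ G(x)\subseteq -C.\tag{2.4}$$

**Definition 2.2.** A mapping $F:D\times K\to2^Y$ is *admissible* if:

(A1) $F(x,x)=\{0\}$ for all $x\in D$;

(A2) $F$ is $C$-strongly pseudomonotone on $D$, that is, $F(x,y)\not\subseteq -C_0$ implies $F(y,x)\subseteq -C$ for $x,y\in D$;

(A3) $F(x,\cdot)$ is $C$-convex and $C$-l.s.c. on $K$ for all $x\in D$.

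For $y\in D$ we write $B(y)=\{x\in K:F(y,x)\subseteq -C\}$.

Thus the solution set of (2.3) is $\bigcap_{y\in D}B(y)$. For $D=K$, conditions (A1)–(A3) are hypotheses (i), (iii) and (iv) of [15, Theorem 3.2].

A real function $\varphi$ is *pseudomonotone on $D$* if $\varphi(x,y)\ge0$ implies $\varphi(y,x)\le0$ for $x,y\in D$. An operator $T:D\to X^*$ is pseudomonotone if $\varphi(x,y)=\langle Tx,y-x\rangle$ is. Suppose that $\varphi$ is pseudomonotone on $D$, vanishes on the diagonal, and is continuous and convex in its second argument. Then, for $e\in C_0$,
$$F(x,y)=\{\varphi(x,y)e\}\ \text{ is admissible, and }\ B(y)=\{x\in K:\varphi(y,x)\le0\}.\tag{2.5}$$

**Lemma 2.3** (Fan [6]). *Let $K$ be a compact convex set in a Hausdorff topological vector space, and let $G(y)\subseteq K$ be closed for $y\in D$. Suppose that $G$ is a KKM-mapping, that is, $co\,A\subseteq\bigcup_{a\in A}G(a)$ for every finite $A\subseteq D$. Then $\bigcap_{y\in D}G(y)\neq\emptyset$.*

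**Lemma 2.4** (Kadets [10]). *If a convex body in the Euclidean plane is covered by finitely many convex bodies, then the sum of their inradii is at least its inradius.*

### Self-triangle-dense Set

A *triangle* always means the convex hull of three non-collinear points, and $ri$ denotes relative interior. Recall that $D$ is *self-segment-dense* in $K$ if it is dense in $K$ and $D\cap[x,y]$ is dense in $[x,y]$ for all $x,y\in D$.

**Definition 2.5.** The set $D$ is *self-triangle-dense* if $D\cap\sigma$ is dense in $\sigma$ for every triangle $\sigma$ with vertices in $D$.

Density in $K$ is not part of this definition. Every self-segment-dense set is self-triangle-dense, by [12, Lemma 3.1]. The converse fails even for dense sets.

**Example 2.6.** If $K$ is two-dimensional, then every dense subset of $K$ is self-triangle-dense, because the relative interior of a triangle in $K$ is open in $K$.

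**Example 2.7.** Let $K$ be separable, metrizable and of dimension at least two. Then $K$ has a countable, dense, self-triangle-dense subset with *no three collinear points*.

To see this, choose points one at a time. The requirements are to meet each nonempty basic open subset of $K$, and of each triangle spanned by chosen points. They are countable in number and can be scheduled in a single sequence. Each of these open subsets contains a triangle, so the new point can avoid the finitely many lines through pairs of earlier points.

**Example 2.8.** The set $\mathbb Q^3\cap[0,1]^3$ is self-segment-dense in the cube. Add one point $p$ of the cube such that $1,p_1,p_2,p_3$ are linearly independent over $\mathbb Q$. The new set is dense but not self-triangle-dense. Indeed, the plane through $p$ and two rational points contains no rational point off their line.

## 3. Existence Results for the Dual Problem

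For a nonempty finite set $A\subseteq D$, put
$$N(A)=(D\cap co\,A)\cup\bigcup_{a,b\in A}[a,b].$$

**Lemma 3.1.** *Let $F$ be admissible. Each $B(y)$ is convex, closed in $K$, and contains $y$. Moreover, $N(A)\subseteq\bigcup_{a\in A}B(a)$. If $D$ is self-triangle-dense, then $B$ is a KKM-mapping.*

*Proof.* The first assertion follows from (A1), (A3) and (2.4).

For $a,b\in A$, condition (A2) gives $b\in B(a)$ or $a\in B(b)$. Hence $[a,b]$ lies in $B(a)$ or in $B(b)$.

Next, suppose that a convex combination $w=\sum t_aa\in D\cap co\,A$ lies in no $B(a)$. By (A2), $F(w,a)\subseteq -C_0$ for all $a\in A$. Therefore
$$\{0\}=F(w,w)\subseteq\sum t_aF(w,a)-C\subseteq -C_0,$$
which is impossible. This proves the second assertion.

For the last assertion, it suffices to show that $N(A)$ is dense in $co\,A$. This is clear if $A$ is collinear. Otherwise, let $Z=cl(D\cap co\,A)$. Given distinct $a,b\in D\cap co\,A$, choose $c\in A$ off their line. Then $[a,b]\subseteq co\{a,b,c\}\subseteq Z$. Passing to limits, we see that $Z$ is convex. Since $A\subseteq Z$, we get $Z=co\,A$. ■

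For the converse, we build a preference cycle of Condorcet type around a hole in $D$. Indices $j$ are taken modulo $3$.

**Definition 3.2.** A triangle $H$ is *anchored in $D$* if $H\cap D=\emptyset$ and there are points $x_1,x_2,x_3\in D$, called anchors, with the following properties. We have $H\subseteq co\{x_1,x_2,x_3\}$, and the barycentric coordinates $u_1,u_2,u_3$ of $H$ can be numbered so that
$$u_{j-1}(x_j)<0,\qquad u_j(x_j)\le0\qquad(j=1,2,3).$$
If $u_j(x_j)=0$ for all $j$, we call $H$ a *pinwheel*.

We extend barycentric coordinates to $X$ by composing them with a continuous affine projection onto the plane of $H$. In a Hilbert space we use the orthogonal projection. Thus $u_1+u_2+u_3=1$ on $X$.

**Lemma 3.3.** *Let $H$ be anchored in $D$. There is a function $\varphi:D\times X\to\mathbb R$ that is pseudomonotone on $D$, vanishes on the diagonal, is continuous and convex in the second argument, and satisfies*
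$$\varphi(x_j,\cdot)\ge u_j\qquad(j=1,2,3).$$
*If $H$ is a pinwheel, then every $\varphi(x,\cdot)$ can be taken affine and nonconstant, with $\varphi(x_j,\cdot)=u_j$.*

*Proof.* Let $\sigma=co\{x_1,x_2,x_3\}$. Call a pair of distinct points $x,y\in D$ *good* if one of $\varphi(x,y)$ and $\varphi(y,x)$ is negative, or if both are zero. It suffices to make every pair good. Note that a pair with $\varphi(x,y)=-\varphi(y,x)$ is good.

*Points outside $\sigma$.* Well-order the continuous affine functions that are nonpositive on $\sigma$. For $x\in D\setminus\sigma$, let $f_x$ be the first of them that is positive at $x$. It exists by the separation theorem. Put
$$\varphi(x,y)=f_x(y)-f_x(x).$$
Suppose that $y\in\sigma$, or that $y\in D\setminus\sigma$ and $f_x$ precedes $f_y$. Then $f_x(y)\le0$, so $\varphi(x,y)<0$. If $f_x=f_y$, then $\varphi(x,y)=-\varphi(y,x)$. Hence every pair with a point outside $\sigma$ is good.

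*Points in $\sigma$.* Let $x\in D\cap\sigma$. Since $x\notin H$, some $u_j(x)$ is negative, and another is positive. So there is exactly one $j$ with
$$u_{j-1}(x)<0\le u_j(x).$$
We say that $x$ has *type $j$*, and put
$$\varphi(x,y)=u_j(y)-u_j(x).$$
Two points of the same type satisfy $\varphi(x,y)=-\varphi(y,x)$. Two points of different types can be labelled so that $x$ has type $j$ and $y$ has type $j+1$. Then $u_j(y)<0\le u_j(x)$, so $\varphi(x,y)<0$. Thus all pairs are good.

If $H$ is a pinwheel, then $x_j$ has type $j$ and $\varphi(x_j,\cdot)=u_j$. The proof is complete in this case.

*The anchors in the general case.* Choose continuous affine functions $g_j$ with $g_j(x_j)=0$ and $g_j<0$ on $\sigma\setminus\{x_j\}$. Redefine
$$\varphi(x_j,y)=\max\{u_j(y),g_j(y)\}.$$
Then $\varphi(x_j,x_j)=0$. We need only recheck the pairs $x_j,y$ with $y\in D\cap\sigma$ and $y\ne x_j$.

If $u_j(y)<0$, then $\varphi(x_j,y)<0$. This covers all points of type $j+1$. It also covers all pairs of anchors, because $u_j(x_{j+1})<0$. Now let $y$ be a point that is not an anchor.

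- If $y$ has type $j-1$, then $\varphi(y,x_j)=u_{j-1}(x_j)-u_{j-1}(y)<0$.
- If $y$ has type $j$, then $\varphi(y,x_j)=u_j(x_j)-u_j(y)\le0$. Equality forces $u_j(y)=0$, and then $\varphi(x_j,y)=0$ as well.

Hence all pairs are good. ■

**Lemma 3.4.** *Let $\sigma$ be a triangle with vertices $x_1,x_2,x_3\in D$, and let $z\in ri\,\sigma$. There are triangles $H_\tau\subseteq ri\,\sigma$, for $\tau>1$, such that:*

(i) *$H_\tau$ shrinks to $z$ as $\tau\downarrow1$;*

(ii) *any compact subset of $ri\,\sigma$ lies in $H_\tau$ for large $\tau$;*

(iii) *if $H_\tau\cap D=\emptyset$, then $H_\tau$ is a pinwheel.*

*Proof.* Let $\lambda_j$ be the barycentric coordinates of $\sigma$. On the plane of $\sigma$, define
$$a_j=\lambda_j/\lambda_j(z),\qquad \ell_j=\tau a_{j+2}-a_{j+1},\qquad H_\tau=\{\ell_1\ge0,\ \ell_2\ge0,\ \ell_3\ge0\}.$$
On $H_\tau$ we have $a_j\le\tau a_{j+1}$ for all $j$. Hence $a_j\le\tau^3a_j$, which gives $a_j\ge0$. Also $a_i\le\tau^2a_j$ for all $i,j$. Since $\sum\lambda_j(z)a_j=1$, we obtain
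$$\tau^{-2}\le a_j\le\tau^2\quad\text{on }H_\tau.$$
This proves (i) and the inclusion $H_\tau\subseteq ri\,\sigma$.

As $\ell_j(z)=\tau-1>0$, the set $H_\tau$ is a bounded intersection of three half-planes with nonempty interior. So it is a triangle, and its barycentric coordinates are positive multiples of the $\ell_j$.

Assertion (ii) holds because the ratios $a_i/a_j$ are bounded on compact subsets of $ri\,\sigma$. Finally, $\ell_j(x_j)=0$ and $\ell_{j-1}(x_j)=-a_j(x_j)<0$, which gives (iii). ■

**Theorem 3.5.** *Let $K$ be a compact convex subset of a Hausdorff locally convex space $X$, and let $D\subseteq K$ be nonempty. The following are equivalent:*

(I) *$D$ is self-triangle-dense.*

(II) *Problem (2.3) has a solution for every admissible $F$.*

(III) *For every pseudomonotone $T:D\to X^*$, there is $x_0\in X$ with $\langle Ty,x_0-y\rangle\le0$ for all $y\in D$.*

*Proof.* (I)⇒(II). Apply Lemmas 3.1 and 2.3.

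(II)⇒(III). Apply (2.5) to $\varphi(x,y)=\langle Tx,y-x\rangle$.

(III)⇒(I). Suppose that (I) fails. Then some triangle $\sigma$ with vertices in $D$ has a point $z\in ri\,\sigma$ outside $cl(D\cap\sigma)$. By Lemma 3.4, $H_\tau$ is a pinwheel for $\tau$ close to $1$.

Take $\varphi$ from Lemma 3.3, and let $Tx$ be the linear part of $\varphi(x,\cdot)$. Then $\varphi(x,y)=\langle Tx,y-x\rangle$, so $T$ is pseudomonotone. For every $x_0\in X$,
$$\sum_{j=1}^3\langle Tx_j,x_0-x_j\rangle=\sum_{j=1}^3u_j(x_0)=1.$$
Thus (III) fails. ■

We now return to problems (2.1) and (2.2). Part (b) below adapts the local Minty argument of Aussel and Hadjisavvas [2]. It shows that, under its additional hypotheses, the triangle condition is not needed for the primal problem.

**Theorem 3.6.** *Let $K$ be compact and convex, and let $D$ be dense in $K$. Let $\mathcal F$ be the class of mappings $F:K\times K\to2^Y$ that are admissible on $D\times K$ and for which every $F(\cdot,y)$ is $C$-l.s.c. at the points of $K\setminus D$.*

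(a) *Problem (2.2) is solvable for every $F\in\mathcal F$ if and only if $D$ is self-triangle-dense.*

(b) *Let $F\in\mathcal F$. Suppose that, for all $x,y\in K$, we have $F(x,x)=\{0\}$, the mapping $F(x,\cdot)$ is $C$-convex, and $t\mapsto F(x+t(y-x),y)$ is $(-C)$-upper semicontinuous at $t=0^+$. Then (2.1) has a solution.*

*Proof.* (a) By (2.4), a solution of (2.3) also solves (2.2). So sufficiency follows from Theorem 3.5.

Conversely, suppose that $D$ is not self-triangle-dense, and take $\varphi$ from the proof of that theorem. Multiply each $\varphi(x,\cdot)$ by a positive constant so that $|\varphi|\le1$ on $D\times K$. This preserves all signs. Put $\varphi(x,\cdot)=-1$ for $x\in K\setminus D$. Then $F=\{\varphi e\}$ belongs to $\mathcal F$, and (2.2) has no solution.

(b) We first find a set $U$, open in $K$, and a point $z\in U$ such that $F(d,z)\subseteq -C$ for all $d\in D\cap U$.

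If $B$ is a KKM-mapping, take $U=K$ and use Lemma 2.3. Otherwise, there is a finite $A\subseteq D$ such that $co\,A$ meets $U=K\setminus\bigcup_{a\in A}B(a)$, say at $z$. For $d\in D\cap U$, condition (A2) gives $F(d,a)\subseteq -C_0$ for all $a\in A$. So $F(d,z)\subseteq -C$ by $C$-convexity.

In both cases, (2.4) gives $F(w,z)\subseteq -C$ for all $w\in U$. Let $y\in K$ and $z_t=z+t(y-z)$. For small $t>0$,
$$0\in(1-t)F(z_t,z)+tF(z_t,y)-C\subseteq tF(z_t,y)-C,$$
so $F(z_t,y)$ meets $C$.

Suppose that $F(z,y)\subseteq -C_0$. Then $V=Y\setminus C$ is an open set containing $F(z,y)$, and $V-C\subseteq V$. Upper semicontinuity gives $F(z_t,y)\subseteq V$ for small $t$, a contradiction. Hence $z$ solves (2.1). ■

**Remark 3.7.** Along segments, [15] assumes $(-C)$-lower semicontinuity instead. The two conditions agree for single-valued mappings, but the lower one is insufficient for set-valued mappings. Take $K=D=[0,1]$, $C=[0,\infty)$ and
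$$F(0,y)=[-2y,-y],\qquad F(x,y)=[-2|x-y|,\ y-x]\quad(x>0).$$
This mapping is admissible. It is $(-C)$-l.s.c. along segments, since its left endpoint is continuous. Yet (2.1) has no solution: take $y=0$ if $x_0>0$, and $y=1$ if $x_0=0$.

## 4. Empty Discs and Approximate Dual Solutions

In this section $X$ is a Hilbert space, and $K$ is closed, bounded and convex. Admissibility refers to the norm topology. Define
$$\mu(D)=\sup_{F\text{ admissible}}\ \inf_{x\in K}\ \sup_{y\in D}\ \operatorname{dist}(x,B(y)).$$
This is the worst-case error of the best approximate solution of (2.3). We compare it with two geometric quantities:

- $\rho(D)$ is the supremum of the radii of the relatively open discs that miss $D$ and lie in a triangle with vertices in $D$;
- $\alpha(D)$ is the supremum of the inradii of the triangles anchored in $D$.

An empty supremum is taken to be $0$. Clearly $\alpha(D)\le\rho(D)$, and $\rho(D)=0$ exactly when $D$ is self-triangle-dense.

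We use the fact that the inradius of a triangle is twice its area divided by its perimeter. In particular,
$$\text{inradius}\ \ge\ \tfrac13\,(\text{height over a longest side}).\tag{4.1}$$

**Lemma 4.1.** *For every nonempty finite $A\subseteq D$ and every $z\in co\,A$,*
$$\operatorname{dist}(z,N(A))\le12\,\alpha(D).$$

*Proof.* Put $s=\alpha(D)$, $\sigma=co\,A$ and $Z=cl(D\cap\sigma)$. The set $Z$ is compact and contains $A$.

**Claim.** *Let $x_1,x_2,x_3\in Z$, let $P,P'\in[x_1,x_2]$, and let $Q\in co\{P,P',x_3\}$. If $H=co\{P,P',Q\}$ is a triangle and $ri\,H\cap Z=\emptyset$, then the inradius of $H$ is at most $s$.*

We may assume that $P\in[x_1,P']$. Let $u_1,u_2,u_3$ be the barycentric coordinates of $H$ belonging to $Q,P,P'$, respectively. Then $u_{j-1}(x_j)\le0$ and $u_j(x_j)\le0$ for each $j$.

Shrink $H$ slightly about its centroid. These inequalities become strict, and the new triangle is at a positive distance from $Z$. Now move each $x_j$ to a nearby point of $D\cap\sigma$, and move the new triangle by the corresponding affine map. The image lies in $\sigma$ and misses $Z$, so it is anchored in $D$. Its inradius is as close as we wish to that of $H$. This proves the claim.

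Suppose now that $r=\operatorname{dist}(z,N(A))>12s$.

*Step 1: a chord near $z$.* We use the lifting familiar from Delaunay triangulations. Among the finite convex combinations $z=\sum t_iy_i$, with distinct $y_i\in Z$ and $t_i>0$, choose one that minimizes $\sum t_i\|y_i\|^2$. It exists because $co\{(y,\|y\|^2):y\in Z\}$ is compact.

No point of $Z$ lies in the relative interior of a triangle spanned by three of the $y_i$. Otherwise we could transfer a little weight from these vertices to that point, keeping the barycentre and lowering the sum. By the claim, all these triangles have inradius at most $s$.

Since $z\notin Z$, there are at least two points $y_i$. Let $a,b$ be a farthest pair among them. Each $y_i$ projects orthogonally into $[a,b]$, and by (4.1) it is within $3s$ of its projection. Hence the projection $o$ of $z$ lies in $[a,b]$, and $\|z-o\|\le3s$.

The open ball with centre $o$ and radius $R=r-3s>9s$ therefore misses $Z$. Put $v=(b-a)/\|b-a\|$ and $t(x)=\langle x-o,v\rangle$. Then
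$$t(z)=0,\qquad t(a)\le -R,\qquad t(b)\ge R.$$

*Step 2: $Z$ lies in a double cone.* We show that
$$|t(c)|>\tfrac12\|c-o\|\ge\tfrac12R,\quad\forall c\in Z.\tag{4.2}$$
Suppose that the first inequality fails for some $c\in Z$. Put
$$P=o-Rv,\qquad P'=o+Rv,\qquad Q=o+R\frac{c-o}{\|c-o\|}.$$
Then $P,P'\in[a,b]$ and $Q\in[o,c]\subseteq co\{P,P',c\}$. The relative interior of $co\{P,P',Q\}$ lies in the open ball of Step 1. Its height over the longest side $[P,P']$ is at least $\sqrt3R/2$. By (4.1), its inradius is at least $R/(2\sqrt3)>s$. This contradicts the claim.

*Step 3: crossing the empty slab.* Let $a^*\in Z$ have the largest negative value of $t$, and let $b^*\in Z$ have the smallest positive value. By (4.2), the open slab $t(a^*)<t<t(b^*)$ misses $Z$ and has width $w>R$.

Take $x,y\in A$ with $t(x)<0<t(y)$. Let $P$ and $P'$ be the points of $[x,y]$ at the levels $t(a^*)$ and $t(b^*)$. By (4.2), $\|y-x\|\le2(t(y)-t(x))$, and so $\|P'-P\|\le2w$.

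Suppose that $\|P'-b^*\|>6s$. Since $w>6s$, we can choose $Q\in[P',b^*]$ such that $\ell=\|Q-P'\|$ satisfies $6s<\ell\le w$. The triangle $co\{P,P',Q\}$ has area at least $\ell w/2$ and perimeter at most $2(2w+\ell)\le6w$. Its inradius is thus at least $\ell/6>s$. Its relative interior lies in the open slab, so this contradicts the claim, applied with $x,y,b^*$.

Hence $\|P'-b^*\|\le6s$. By symmetry, $\|P-a^*\|\le6s$.

Let $m(x,y)$ and $m^*$ be the points of $[x,y]$ and $[a^*,b^*]$ at level $0$. The two bounds give $\|m(x,y)-m^*\|\le6s$ for every pair $x,y$ as above. No point of $A$ is at level $0$, so $\sigma\cap\{t=0\}$ is the convex hull of the points $m(x,y)$. This section contains $z$, and therefore $\|z-m^*\|\le6s$. Thus $\|z-m(x,y)\|\le12s$. Since $m(x,y)\in N(A)$, this contradicts $r>12s$. ■

**Theorem 4.2.** *Let $K$ be a closed bounded convex subset of a Hilbert space, and let $D\subseteq K$ be nonempty. Then*
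$$\tfrac1{12}\,\rho(D)\ \le\ \alpha(D)\ \le\ \mu(D)\ \le\ 12\,\alpha(D)\ \le\ 12\,\rho(D).$$
*Moreover, for every admissible $F$ there is $x_0\in K$ with $\operatorname{dist}(x_0,B(y))\le12\,\alpha(D)$ for all $y\in D$.*

*Proof.* Let $F$ be admissible, and put
$$G(y)=\{x\in K:\operatorname{dist}(x,B(y))\le12\,\alpha(D)\},\quad y\in D.$$
These sets are closed and convex, hence weakly closed. By Lemmas 3.1 and 4.1, $G$ is a KKM-mapping. Lemma 2.3, applied in the weak topology, gives the point $x_0$. In particular, $\mu(D)\le12\,\alpha(D)$.

Next, let $H$ be anchored in $D$, with inradius $r$ and heights $h_1,h_2,h_3$. Then $\|\nabla u_j\|=1/h_j$ and $\sum r/h_j=1$. Since $\sum u_j=1$, we have
$$\max_j h_ju_j(x)\ge r,\quad\forall x\in X.\tag{4.3}$$
Lemma 3.3 and (2.5) give an admissible $F$ with $B(x_j)\subseteq\{u_j\le0\}$. Hence $\operatorname{dist}(x,B(x_j))\ge h_ju_j(x)$ for all $x$. By (4.3), $\mu(D)\ge r$. This proves $\alpha(D)\le\mu(D)$.

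Finally, suppose that an open disc with centre $z$ and radius $r$ misses $D$ and lies in a triangle with vertex set $A\subseteq D$. Then $\operatorname{dist}(z,N(A))\ge r$, so $r\le12\,\alpha(D)$ by Lemma 4.1. Thus $\rho(D)\le12\,\alpha(D)$. The last inequality in the theorem was noted above. ■

We do not claim that the constant $12$ is optimal. For finite sets that do not lie in a plane, the estimate takes a simpler form, and the lower bound is realized by operators.

**Theorem 4.3.** *Let $K$ be as in Theorem 4.2, and let $D\subseteq K$ be finite and not contained in a plane. Let $r(D)$ be the largest inradius of a triangle with vertices in $D$. Then*
$$\tfrac13\,r(D)\le\mu(D)\le12\,r(D).$$
*Moreover, for every $0<r<r(D)/3$ there is a pseudomonotone operator $T:D\to X$, with $\|Ty\|=1$ for all $y\in D$, such that*
$$\max_{y\in D}\langle Ty,x-y\rangle\ge r,\quad\forall x\in X.$$

*Proof.* The upper bound follows from Theorem 4.2, since $\rho(D)\le r(D)$.

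Let $co\{a,b,c\}$ be a triangle with vertices in $D$ and inradius $r(D)$, and let $\Pi$ be its plane. Choose $p\in D\setminus\Pi$ nearest to $\Pi$. Consider the triangles
$$co\{p,a,b\},\qquad co\{p,b,c\},\qquad co\{p,c,a\}.$$
Their relative interiors miss $D$, because every point there has distance from $\Pi$ strictly between $0$ and $\operatorname{dist}(p,\Pi)$.

Their orthogonal projections onto $\Pi$ cover $co\{a,b,c\}$, and this remains true after discarding degenerate projections. By Lemma 2.4, one projection has inradius at least $r(D)/3$. Orthogonal projection does not increase distances, so the corresponding triangle $\sigma$ also has inradius at least $r(D)/3$.

Given $0<r<r(D)/3$, the set $ri\,\sigma$ contains a closed disc of radius $r$. By Lemma 3.4, this disc lies in a pinwheel. Hence $\mu(D)\ge\alpha(D)\ge r$, which proves the lower bound.

Take $\varphi$ from Lemma 3.3 for this pinwheel, and let $Tx$ be the gradient of $\varphi(x,\cdot)$ normalized to length one. Then $T$ is pseudomonotone and $\langle Tx_j,x-x_j\rangle=h_ju_j(x)$. The last assertion follows from (4.3). ■

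**Example 4.4.** Let $K=[0,1]^d$ and $D_n=\{0,\frac1n,\dots,1\}^d$.

If $d=2$, then every point of $K$ is within $1/(\sqrt2\,n)$ of $D_n$. So $\rho(D_n)\le1/(\sqrt2\,n)$, and $\mu(D_n)<9/n$.

If $d\ge3$, then $D_n$ contains the first three unit vectors, which span a triangle of inradius $1/\sqrt6$. Therefore
$$\mu(D_n)\ge\frac1{3\sqrt6}>\frac18,\quad\forall n\ge1.$$
Thus, however fine the grid, there is an operator with unit values that is pseudomonotone on the grid and violates one of the Minty inequalities by at least $1/8$ at every point of $\mathbb R^d$.
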